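# Two-State Hidden Markov Models with Ten Read-Out Symbols Can Have Arbitrarily Many False Likelihood Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract—** The convergence theorem of [8] for recursive maximum likelihood estimation of Hidden Markov Models is local, because the Lyapunov condition (A6) on the associated ODE is available only near the true parameter. We show that this restriction cannot be removed, even with two hidden states. For every $K$ we construct an open set of strictly positive, identifiable two-state models on a fixed alphabet of ten symbols whose asymptotic log-likelihood, with all transition and read-out probabilities unknown, has at least $K$ separate false local maxima. Started near one of them with a small enough gain, the recursive estimator converges to the corresponding set of false maximizers with probability arbitrarily close to one. The examples come from a limiting argument and contain very small probabilities.

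## I. INTRODUCTION

Recursive maximum likelihood estimation of a Hidden Markov Model (HMM) is a stochastic gradient ascent on the asymptotic log-likelihood, see LeGland and Mevel [12] and Krishnamurthy and Yin [11]. Gerencsér, Molnár-Sáska and Orlovits [8] analyzed it in the framework of Benveniste, Métivier and Priouret [6]. They verified the probabilistic conditions of that theory for finite, strictly positive models. The remaining condition (A6), global stability of the associated ODE, they singled out as very hard and obtained only in a small domain. Tadić [13] later proved that the estimator converges to some stationary point whenever it stays in a compact set. The guarantees for the Baum–Welch algorithm in [15] are also local.

Whether the limit is the true parameter depends on the shape of the likelihood. For correctly specified scalar ARMA models there are no false local maxima, by the theorem of Åström and Söderström [2]. Positive results are also known for balanced mixtures of two Gaussians [14], for Gaussian latent trees [7], and for univariate Gaussian mixtures with known variance and free weights [4]. The counterexample of Jin et al. [10] for mixtures uses at least three components and fixed weights. For identifiable HMMs with finite read-out, Zhao and Poupart [16] suggested, on the basis of two-state experiments, that false maxima disappear as the sample grows.

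The purpose of this paper is to show that the analogue of the Åström–Söderström theorem fails for two-state HMMs with ten read-out symbols. In fact the number of false local maxima is unbounded in this fixed 20-dimensional class, see Theorem 6.1. The model is correctly specified and every parameter is free. The true and the false models are all strictly positive, identifiable and positively correlated.

We first compute the limit of the likelihood for a class of models with rare symbols. We then construct local maxima of this limit and transfer them back to HMMs.

## II. HIDDEN MARKOV MODELS

Let $(X_n)$ be a stationary Markov chain on $\{0,1\}$ with transition matrix $Q$. Given the chain, the read-outs $Y_n$ are independent with law $b^{X_n}$ on a finite set $\mathcal Y$. Let $\Theta$ be the open convex set of parameters $\theta=(Q,b^0,b^1)$ with strictly positive entries. For $|\mathcal Y|=10$ it has dimension 20. A star marks the true value of a quantity.

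We call $\theta$ *regular* if $b^0\ne b^1$ and $\det Q\neq0$. A regular parameter is determined by the law of $(Y_n)$ up to exchanging the states, see [1]. The chain is positively correlated if $\det Q>0$.

For the log-odds $u_n$ of the predictive filter, the Baum equation is $u_{n+1}=\Phi(u_n,Y_n,\theta)$. The log-probability of the next read-out is $l(u_n,Y_n,\theta)$. Here
$$\Phi=\log\frac{b^0(y)Q_{01}+e^ub^1(y)Q_{11}}{b^0(y)Q_{00}+e^ub^1(y)Q_{10}},\qquad l=\log\frac{b^0(y)+e^ub^1(y)}{1+e^u}.$$
For $\theta$ in a compact set, the first and second derivatives of $\Phi$ and $l$ are bounded, and
$$|\partial_u\Phi|\le\varrho<1.\tag{1}$$

The asymptotic log-likelihood is
$$\ell(\theta)=\lim_{n\to\infty}\frac1n\,\mathbb E^*\log P_\theta(Y_1,\dots,Y_n).$$
It is maximal at $\theta^*$. By (1) it is jointly continuous in $(\theta,\theta^*)$, and the normalized sample log-likelihood converges to it almost surely, uniformly on compact sets, see [5]. We use the following result from [13, Theorem 1 and Corollary 1].

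**Proposition 2.1:** The function $\ell$ is analytic on $\Theta$. Every $\theta$ has a neighborhood on which $|\ell(\theta')-\ell(\theta)|\le C|\nabla\ell(\theta')|^{\mu}$ for some $C,\mu>0$.

## III. ON-LINE ESTIMATION

In log-odds coordinates the algorithm studied in [8] reads
$$\begin{aligned}\theta_{n+1}&=\theta_n+\tfrac1nH_n,& H_n&=\partial_\theta l+\partial_ul\,W_n,\\ u_{n+1}&=\Phi,& W_{n+1}&=\partial_\theta\Phi+\partial_u\Phi\,W_n,\end{aligned}\tag{2}$$
with all functions evaluated at $(u_n,Y_n,\theta_n)$. We start it at a time $n_0$ with $u_{n_0}=0$ and $W_{n_0}=0$.

The associated ODE is $\dot\theta=\nabla\ell(\theta)$. Condition (A6) on a domain $D\ni\theta^*$ requires, among other things, a function $\tilde U$ with $\nabla\tilde U\cdot\nabla\ell<0$ on $D\setminus\{\theta^*\}$.

**Definition 3.1:** A *trap* of a continuous function $F$ is a bounded open set $U$, with closure in the domain of $F$, such that
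$$\max_{\bar U}F>\max_{\partial U}F.$$
The difference of the two sides is its *margin*. Traps are *separate* if their closures are disjoint.

Every trap contains a local maximizer. Traps are preserved by changes of coordinates, positive factors and additive constants.

**Lemma 3.1:**

(i) A trap of $F$ is a trap of every continuous function sufficiently close to $F$ on its closure.

(ii) Let $F(u,v)$ and $\Psi(v)$ be continuous, let $\Psi$ have a unique global maximizer $v_0$, and let $U$ be a trap of $F(\cdot,v_0)$. For a small ball $B$ around $v_0$ and all large $M$, the set $U\times B$ is a trap of $F+M\Psi$. If $F$ does not depend on $v$, any $B$ and any $M>0$ will do.

*Proof:* For (i) keep the error below half the margin. For (ii) choose $B$ so that $|F(u,v)-F(u,v_0)|$ is below half the margin on $\bar U\times\bar B$. This controls $\partial U\times\bar B$, and a large $M$ controls $\bar U\times\partial B$. The last statement is immediate. ∎

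**Theorem 3.1:** Let $U$ be a trap of $\ell$, and let $S$ be the set of maximizers of $\ell$ on $\bar U$. There is an open neighborhood $U_0$ of $S$ such that, uniformly in the initial value $\theta_{n_0}\in U_0$,
$$\lim_{n_0\to\infty}P^*\big(\theta_n\in U\text{ for all }n\ge n_0,\ \operatorname{dist}(\theta_n,S)\to0\big)=1.$$

*Proof:* See the Appendix.

## IV. MODELS WITH RARE SYMBOLS

Fix an odd integer $k\ge21$. The alphabet consists of two *ordinary* symbols $1,2$ and eight *marks*. Each mark has a size $\nu$ and an offset $g$:

| mark | $\mathsf A$ | $\mathsf B$ | $\mathsf C$ | $\mathsf D_2$ | $\mathsf D_3$ | $\mathsf D_5$ | $\mathsf E$ | $\mathsf F$ |
|---|---|---|---|---|---|---|---|---|
| $\nu$ | $k/2-1$ | $k/2-2$ | $0$ | $2$ | $3$ | $5$ | $k$ | $k-5$ |
| $g$ | $1/4$ | $1/24$ | $-1/3$ | $0$ | $0$ | $0$ | $1/3$ | $0$ |

Fix a constant $n_y>0$ for each mark. For small $\varepsilon>0$ put
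$$\Delta=\varepsilon^{3k/2},\qquad m_y=n_y\,\varepsilon^{3\nu(y)/2-2g(y)}.$$
Let $\vartheta=(p,(f_y)_{y\in\mathcal Y})$ have positive entries with $f_1,f_2<1$. Let $z=(z_0,(z_y)_{y\text{ mark}})\in\mathbb R^9$. Define $\theta_\varepsilon(\vartheta,z)$ by
$$\begin{aligned}b^0(y)&=m_y+z_y\sqrt{\Delta m_y},& Q_{11}b^1(y)&=m_yf_y\,\varepsilon^{g(y)-\nu(y)}&&(y\text{ a mark}),\\ b^0(y)&=\tfrac12\Big(1-\sum_{\text{marks}}b^0\Big)\big(1+(-1)^yz_0\sqrt\Delta\big),& Q_{11}b^1(y)&=\tfrac12f_y&&(y=1,2),\\ Q_{01}&=p\,\varepsilon^kQ_{10}Q_{11}.\end{aligned}\tag{3}$$
The value of $Q_{11}$ is determined by $\sum_yb^1(y)=1$. Thus $Q_{10}\to q:=1-(f_1+f_2)/2$ as $\varepsilon\to0$.

On any relatively compact open set and for small $\varepsilon$, (3) is a diffeomorphism onto an open subset of $\Theta$. The true parameter will be $\theta^*=\theta_\varepsilon(\vartheta^*,0)$.

A *word* $w$ is a nonempty finite multiset of marks. We extend $\nu$ and $g$ additively and put
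$$a_w=p\prod_{y\in w}f_y,\qquad N_w=o(w)\prod_{y\in w}n_y,\qquad d(w)=k-\nu(w)+g(w),$$
where $o(w)$ is the number of distinct orderings of $w$. We call $a_w$ the *amplitude* and $N_w$ the *weight* of $w$.

Explaining the marks of $w$ by one visit to state 1 gives a likelihood ratio of order $a_w\varepsilon^{d(w)}$. We shall see that the corresponding contribution to $\ell$ is of order $\varepsilon^{\omega(w)}$, where
$$\omega(w)=\tfrac32\nu(w)-2g(w)+\max\{d(w),2d(w)\}.$$

**Lemma 4.1:** Every word has $\omega(w)\ge3k/2$. Equality holds exactly for the following words, which we call *critical*.

- With $\nu=k$ and $d>0$: the word $\mathsf E$, and
$$w_1=\mathsf{AAD}_2,\quad w_2=\mathsf{ABD}_3,\quad w_3=\mathsf{BBD}_2\mathsf D_2,\quad w_4=\mathsf{AAD}_2\mathsf C.$$
- With $\nu=k$ and $d=0$: the words $\mathsf{EC}$, $w_5=\mathsf{FD}_2\mathsf D_3$, $w_6=\mathsf{FD}_5$, and the *long words*, which are all words of size $k$ in $\mathsf D_2,\mathsf D_3,\mathsf D_5$.
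- With $\nu>k$ and $d<0$: the *strong words*, which are $\mathsf{AAD}_3$ and the words made of one $\mathsf A$ and of $\mathsf D$-marks of total size $(k+3)/2$.

*Proof:* See the Appendix.

Let $(y_i),(y_i'),(y_i'')$ be independent sequences of independent uniform variables on $\{1,2\}$. Put
$$Z=q\,(1+f_{y_1}+f_{y_1}f_{y_2}+\cdots),$$
and define $Z'$ in the same way from $(y_i')$. Then $\mathbb EZ=1$, and $Z$ lies between $q/(1-f_1)$ and $q/(1-f_2)$.

For gap lengths $\tau=(\tau_1,\dots,\tau_j)$ with sum $|\tau|$ let
$$\Lambda=ZZ'\prod_{i=1}^{|\tau|}f_{y_i''},\qquad\langle\,\cdot\,\rangle_j=\sum_{\tau_1,\dots,\tau_j\ge0}\mathbb E(\,\cdot\,).$$
Define $\Lambda^*$ from the same symbols and $f_1^*,f_2^*$.

Write $\varphi(u,v)=u\log(u/v)-u+v\ge0$, and let
$$\varphi_w(u,v)=\begin{cases}(u-v)^2/2,&d(w)>0,\\ \varphi(1+u,1+v),&d(w)=0,\\ \varphi(u,v),&d(w)<0.\end{cases}$$
For critical $w\ne\mathsf E$ put
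$$G_w=-N_w\big\langle\varphi_w(a_w^*\Lambda^*,a_w\Lambda)\big\rangle_{|w|-1}.$$
For the word $\mathsf E$, which has no gaps, put
$$G_{\mathsf E}=-\tfrac12n_{\mathsf E}\operatorname{Var}\big(a_{\mathsf E}\Lambda-a_{\mathsf E}^*\Lambda^*\big).$$
The series and their derivatives converge geometrically. Hence $G(\vartheta)=\sum_{w\text{ critical}}G_w$ is smooth.

**Theorem 4.1:** Fix $k$, $(n_y)$ and $\vartheta^*$. As $\varepsilon\to0$, uniformly on compact sets of $(\vartheta,z)$,
$$\Delta^{-1}\big(\ell(\theta_\varepsilon(\vartheta,z))-\ell(\theta^*)\big)\to G(\vartheta)-\tfrac12|\tilde z|^2.$$
Here $\tilde z$ agrees with $z$ except that $\tilde z_{\mathsf E}=z_{\mathsf E}+\sqrt{n_{\mathsf E}}\,(a_{\mathsf E}-a_{\mathsf E}^*)$.

*Proof:* See the Appendix.

## V. TRAPS OF THE LIMITING CRITERION

Write $a_i,N_i$ for $a_{w_i},N_{w_i}$. Put $a_0=pf_{\mathsf D_2}^{k/2}$, $\zeta=\log f_{\mathsf D_2}$ and
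$$x=\big(\log f_1,\ \log f_2,\ \log f_{\mathsf D_3}-\tfrac32\zeta,\ \log f_{\mathsf D_5}-\tfrac52\zeta\big),\qquad\mathbf a=(\log a_2,\log a_3,\log a_{\mathsf E},\log a_{\mathsf{EC}}).$$
Then $(x,\mathbf a,\log a_5,\log a_0,\zeta)$ is a system of coordinates for $\vartheta$. Indeed, $x,\zeta,a_0$ determine $p,f_1,f_2$ and the $f_{\mathsf D_j}$. After that $a_3,a_2,a_{\mathsf E},a_{\mathsf{EC}},a_5$ determine $f_{\mathsf B},f_{\mathsf A},f_{\mathsf E},f_{\mathsf C},f_{\mathsf F}$ in turn. Three further amplitudes are
$$a_1=\frac{a_2^2}{a_3}e^{-2x_3},\qquad a_4=\frac{a_1a_{\mathsf{EC}}}{a_{\mathsf E}},\qquad a_6=a_5e^{x_4-x_3}.\tag{4}$$

We take $n_{\mathsf C}=1$, so that $N_{\mathsf{EC}}=2n_{\mathsf E}$ and $N_4=4N_1$. For any $n_{\mathsf D_2}$, the weights $N_1,N_3,N_2,N_5,N_6$ can be prescribed freely by solving for $n_{\mathsf A},n_{\mathsf B},n_{\mathsf D_3},n_{\mathsf F},n_{\mathsf D_5}$ in turn. With these five weights fixed, multiplying $n_{\mathsf D_2}$ by $t^2$ multiplies $n_{\mathsf D_j}$ by $t^j$. So the weights of the long words have a free common factor $t^k$.

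Split $G=G^1+G^2+G^3+G^4$ as follows.

| term | words | variables |
|---|---|---|
| $G^1$ | $\mathsf E,\mathsf{EC},w_1,w_2,w_3,w_4$ | $x,\mathbf a$ |
| $G^2$ | $w_5,w_6$ | $x,a_5$ |
| $G^3$ | long words | $x,a_0$ |
| $G^4$ | strong words | all |

In these coordinates $G^1$ and $G^2$ do not depend on $k$. For constants $\sigma,\sigma',r>0$ put
$$v=(-1,\,-2,\,2\sigma,\,2\sigma-\sigma'),\qquad x^*=rv.$$
We first work on the line $x=\beta v$, where $G^1$ does not depend on $\sigma'$. The next four lemmas are proved in the Appendix. Each keeps the constants chosen before it.

**Lemma 5.1:** One can choose $\sigma,n_{\mathsf E},N_1,N_2,N_3$ and $\mathbf a^*$ so that, for all small $r>0$, the function $G^1(\beta v,\mathbf a)$ has a local maximum $(\beta_r,\mathbf a_r)$. As $r\to0$, $\beta_r$ tends to some $\beta_0\in(0.9,1.1)$, and the Hessian at the maximum tends to a negative definite matrix.

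The mechanism is the following. For small $r$ the true ordinary symbols say almost nothing about the state, so $G_{\mathsf E}$ is a pure penalty on $a_{\mathsf E}$. Other words hold $a_2,a_3,a_4,a_{\mathsf{EC}}$ in place, and then (4) makes $a_{\mathsf E}$ proportional to $e^{-4\sigma\beta}$. The penalty therefore pushes $\beta$ upwards, away from its true value $r$.

The term $G^2$ splits this maximum into many.

**Lemma 5.2:** Given $K$, one can choose $r<0.1$, $\sigma',N_5,N_6$ and $a_5^*$ so that $\beta_r>0.9$ and the restriction of $G^1+G^2$ to $x=\beta v$ has $K$ separate traps in the variables $(\beta,\mathbf a,\log a_5)$. On their closures $|\beta-\beta_r|<r/4$.

The long words hold $x$ near the line at a negligible cost along it.

**Lemma 5.3:** One can choose $k$, $a_0^*$ and the common factor of the weights of the long words so that $G^1+G^2+G^3$ has $K$ separate traps in the variables $(x,\mathbf a,\log a_5,\log a_0)$. On their closures $f_1<f_1^*$.

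The strong words fix the last coordinate.

**Lemma 5.4:** One can choose $\zeta^*$ and a bounded open interval $I$ so that $U\times I$ is a trap of $G$ for each of the traps $U$ of Lemma 5.3.

If $f_1\ne f_1^*$, then $\Lambda/\Lambda^*$ is not constant and $G_{w_2}<0$. Since every $G_w\le0$, we obtain the following theorem.

**Theorem 5.1:** For every $K$ there are $k$, $(n_y)$ and $\vartheta^*$ such that $G$ has $K$ separate traps, with $G<0$ on their closures.

## VI. FAILURE OF CONDITION (A6) FOR TWO-STATE HMMS

**Theorem 6.1:** Consider HMMs with two states and ten read-out symbols, with all transition and read-out probabilities unknown. For every $K$ there are a nonempty open set $\Theta_K^*\subset\Theta$ and sets $U_1,\dots,U_K\subset\Theta$ such that, for every $\theta^*\in\Theta_K^*$:

(i) $U_1,\dots,U_K$ are separate traps of $\ell$;

(ii) $\ell<\ell(\theta^*)$ on each $\bar U_i$;

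(iii) $\theta^*$ and all points of the $\bar U_i$ are regular, positively correlated, and satisfy $Q_{01}<Q_{10}$.

In particular $\ell$ has at least $K$ local maxima that are not global, and they define $K$ different laws of $(Y_n)$.

*Proof:* Let $U$ be one of the traps of Theorem 5.1. By Lemma 3.1(ii), $U\times\{|\tilde z|<1\}$ is a trap of $G-|\tilde z|^2/2$, and this function is negative on its closure. Theorem 4.1 and Lemma 3.1(i) give (i) and (ii) for the images of these sets under (3), with $\theta^*=\theta_\varepsilon(\vartheta^*,0)$ and $\varepsilon$ small.

As $\varepsilon\to0$ we have $Q_{01}\to0$, $Q_{10}\to q\in(0,1)$ and $b^1(\mathsf C)/b^0(\mathsf C)\to\infty$. This gives (iii). The inequality $Q_{01}<Q_{10}$ excludes an exchange of states, so different traps contain different laws.

Finally, (i)–(iii) are strict inequalities on compact sets. By joint continuity they persist under small changes of $\theta^*$. ∎

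The regular, positively correlated parameters form a connected set. So the false maxima are not separated from $\theta^*$ by degenerate models.

**Theorem 6.2:** In the setting of Theorem 6.1 let $\theta^*\in\Theta_K^*$, and let $S_i$ be the set of maximizers of $\ell$ on $\bar U_i$.

(i) Condition (A6) fails on every domain that contains $\theta^*$ and meets some $S_i$.

(ii) Started in a suitable open neighborhood of $S_i$ at a large enough time $n_0$, algorithm (2) converges to the set $S_i$ with probability arbitrarily close to one.

(iii) Almost surely, for all large $n$, the log-likelihood of $Y_1,\dots,Y_n$ has a non-global local maximum in each $U_i$.

*Proof:* The gradient of $\ell$ vanishes on $S_i$, which gives (i). Part (ii) is Theorem 3.1. Part (iii) follows from Lemma 3.1(i) and the uniform convergence of the normalized sample log-likelihood. ∎

## VII. APPENDIX

The letters $c,C$ denote positive constants whose values may change. We write $\psi(u)=e^u/(1+e^u)$.

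### Proof of Theorem 3.1

Let $T$ be the exit time from $U$, and let $\mathcal F_n=\sigma(Y_i,\ i\le n)$. Before $T$, (1) bounds $W_n$ and $H_n$, so the steps are $O(1/n)$.

Take $m=m_n=\lceil C\log n\rceil$ with $C$ large, and put
$$\hat H_n=\nabla_\theta\log P_\theta(Y_n\mid Y_{n-1},\dots,Y_{n-m})\big|_{\theta=\theta_{n-2m}}.$$
Compare (2) with the recursion frozen at $\theta_{n-2m}$. By (1), $H_n=\hat H_n+O(m/n)$ for $n_0+2m\le n<T$. By (1) and the geometric ergodicity of the true chain,
$$\mathbb E^*(\hat H_n\mid\mathcal F_{n-2m-1})=\nabla\ell(\theta_{n-2m})+O(1/n)\quad\text{on }\{T>n-2m\}.$$
Define
$$\xi_n=1_{\{T>n-2m\}}\nabla\ell(\theta_{n-2m})\cdot\big(\hat H_n-\mathbb E^*(\hat H_n\mid\mathcal F_{n-2m-1})\big).$$
For $n_0+2m\le n<T$, Taylor's formula gives
$$\ell(\theta_{n+1})-\ell(\theta_n)=\frac{|\nabla\ell(\theta_n)|^2+\xi_n}{n}+O\Big(\frac{\log n}{n^2}\Big).$$
The initial steps contribute $O(\log n_0/n_0)$ in total.

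The bounded variable $\xi_n$ is the sum over $0\le j\le2m_n$ of $\mathbb E^*(\xi_n|\mathcal F_{n-j})-\mathbb E^*(\xi_n|\mathcal F_{n-j-1})$. For fixed $j$ these are martingale differences in $n$. By Doob's inequality, $\sum\xi_n/n$ converges almost surely, and the supremum of its absolute partial sums has $L^2$ norm at most
$$C\sum_j\Big(\sum_{n\ge n_0,\ 2m_n\ge j}n^{-2}\Big)^{1/2}=O\big(n_0^{-1/2}\log n_0\big).$$
Hence
$$\ell(\theta_{n\wedge T})=\ell(\theta_{n_0})+\sum_{n_0\le i<n\wedge T}\frac{|\nabla\ell(\theta_i)|^2}{i}+R_n,\tag{5}$$
where $R_n$ converges almost surely and $\sup_n|R_n|\to0$ in probability as $n_0\to\infty$.

Let $\bar\ell=\max_{\bar U}\ell$. By Proposition 2.1 and compactness there is $\delta>0$ such that $\ell$ has no critical value in $[\bar\ell-3\delta,\bar\ell)$ on $\bar U$, and $\ell<\bar\ell-3\delta$ on $\partial U$. Put $U_0=U\cap\{\ell>\bar\ell-\delta\}$.

On the event $\sup|R_n|<\delta$, (5) gives $\ell(\theta_{n\wedge T})>\bar\ell-2\delta$. For large $n_0$ this forces $T=\infty$, since $\theta_T$ would be within $O(1/n_0)$ of $\partial U$. The series in (5) is then finite. So $\ell(\theta_n)$ converges, and a subsequence of $(\theta_n)$ tends to a critical point. The limit of $\ell(\theta_n)$ must be $\bar\ell$, and thus $\operatorname{dist}(\theta_n,S)\to0$. ∎

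### Proof of Lemma 4.1

With $j=\nu(w)-k$ and $g=g(w)$ we have
$$\omega(w)-3k/2=\max\{-j/2,\ j/2-g\}.$$
This is positive if $j<0$. Let $i=\#\mathsf A+\#\mathsf B+2\#\mathsf E+2\#\mathsf F$. Then $g\le i/4$ and $\nu(w)\ge i(k-5)/2$. Since $k$ is odd, $j$ is an integer for even $i$ and a half-integer for odd $i$. If $i\ge3$, then $k\ge21$ gives $j>i/2\ge2g$, and the expression is positive. So assume $i\le2$.

Suppose $j>0$. For $i=0$ we have $g\le0<j/2$. For $i=1,2$ we have $j\ge i/2\ge2g$. Equality requires $i$ copies of $\mathsf A$, no $\mathsf C$, and $j=i/2$. These are the strong words, and they have $d=g-j<0$.

Suppose $j=0$. The expression is nonnegative and vanishes exactly when $d=g\ge0$. For $i=0$ this gives the long words. For $i=2$ the word contains $\mathsf{AA},\mathsf{AB},\mathsf{BB},\mathsf E$ or $\mathsf F$, with $\mathsf D$-marks of total size $2,3,4,0,5$ respectively. Without $\mathsf C$ the offsets are $1/2,\,7/24,\,1/12,\,1/3,\,0$. Thus one $\mathsf C$ can be added to $\mathsf{AAD}_2$ and to $\mathsf E$, and none to the others. ∎

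### Proof of Theorem 4.1

All estimates are uniform on the given compact set. We write $\tilde O(u)$ for $O(u)$ times a power of $\log(1/\varepsilon)$, and $\delta>0$ for an exponent that may decrease from line to line. Put $L=\lceil\log^2(1/\varepsilon)\rceil$, and let
$$\mathcal K_n=\sum_{\mathbf y\in\mathcal Y^n}\varphi\big(P^*(\mathbf y),P_\theta(\mathbf y)\big)$$
be the relative entropy of $n$ observations.

By (3), each mark has probability $O(\varepsilon^\delta)$ in both states, and $\Delta/m_y=O(\varepsilon^\delta)$. All entries of $\theta$ and $\theta^*$ are at least $\varepsilon^C$. Fix $J$, larger than the length of every critical word, such that more than $J$ marks occur among $2L$ symbols with probability $O(\Delta^2)$ in both models. For $n\le2L$ such sequences contribute $o(\Delta)$ to $\mathcal K_n$.

*Step 1: reduction to blocks.* The difference $\mathcal K_{n+1}-\mathcal K_n$ is the expected log-ratio of the two predictive probabilities given $n$ past symbols. It tends to $\ell(\theta^*)-\ell(\theta)$ as $n\to\infty$.

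If the last $L$ symbols contain at most $J$ marks, they contain a run of at least $cL$ ordinary symbols. Let $T$ be the product of the matrices $\operatorname{diag}(b^0(y),b^1(y))\,Q$ along this run. We have
$$T_{00}\ge\prod b^0(y)Q_{00},\qquad T_{01},T_{10}\ge\varepsilon^CT_{00},\qquad0<\det Q\le Q_{00}Q_{11}.$$
Therefore
$$0<\frac{T_{00}T_{11}}{T_{01}T_{10}}-1\le\varepsilon^{-2C}\prod\frac{Q_{11}b^1(y)}{Q_{00}b^0(y)}\le\varepsilon^{-2C}e^{-cL},$$
which is smaller than any power of $\varepsilon$.

This bounds the dependence of the log-odds after the run on the log-odds before it. Later steps do not enlarge the difference, since $|\partial_u\Phi|\le1$ and $|\partial_ul|\le1$. On the exceptional event the predictive log-probabilities are $\tilde O(1)$. Hence, for all $n\ge L$,
$$\mathcal K_{n+1}-\mathcal K_n=\ell(\theta^*)-\ell(\theta)+o(\Delta).$$
Summing over $L\le n<2L$, we see that it suffices to prove
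$$\frac{\mathcal K_n}{n\Delta}\to\tfrac12|\tilde z|^2-G\qquad\text{for }n=L\text{ and }n=2L.\tag{6}$$

*Step 2: expansion in visits to state 1.* Let $\mathbf y\in\mathcal Y^n$ have a multiset $w$ of at most $J$ marks. Put
$$P_0(\mathbf y)=\prod_ib^{*0}(y_i)=2^{-(n-|w|)}\big(1+\tilde O(\varepsilon^\delta)\big)\prod_{y\in w}m_y,$$
$$\Xi=\frac{P_\theta(\mathbf y)}{P_0(\mathbf y)},\qquad R=\prod_i\frac{b^0(y_i)}{b^{*0}(y_i)}.$$
The contribution of $\mathbf y$ to $\mathcal K_n$ is $P_0(\mathbf y)\varphi(\Xi^*,\Xi)$. We have $R^*=1$ and
$$R=\Big(1+z_0\sqrt\Delta\sum_{y_i\in\{1,2\}}(-1)^{y_i}+\tilde O(\varepsilon^\delta\sqrt\Delta)\Big)\prod_{y\in w}\Big(1+z_y\sqrt{\Delta/m_y}\Big).\tag{7}$$

The all-zero hidden path contributes $R(1+\tilde O(\varepsilon^k))$ to $\Xi$. In particular $\Xi,\Xi^*\ge1/2$. Relative to this path, a visit to state 1 on an interval $I$ has weight
$$\big(1+\tilde O(\varepsilon^\delta)\big)\,p\,\varepsilon^kq^2\prod_{i\in I}f_{y_i}\prod_{\text{marks in }I}\varepsilon^{g(y)-\nu(y)}.$$
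One factor $q$ is omitted for each end of the block that $I$ reaches.

Every mark has $\nu(y)>g(y)$, so leaving out a mark loses a positive power of $\varepsilon$. Each additional visit costs a factor $O(n^2\varepsilon^k)$. The single visits covering all marks therefore dominate, and
$$\Xi=R\Big(1+\varepsilon^{d(w)}\big(a_w\Lambda_n+\tilde O(\varepsilon^\delta)\big)\Big).\tag{8}$$
Here $\Lambda_n$ is $\Lambda$ formed from the ordinary symbols of $\mathbf y$ to the left of, between and to the right of the marks. The recursion $Z\mapsto q+f_yZ$ defining $Z$ and $Z'$ is started from 1 at the ends of the block. If there is no mark, then $\Xi=R(1+\tilde O(\varepsilon^k))$.

*Step 3: at most one mark.* Near $(1,1)$ we have $\varphi(u,v)\sim(u-v)^2/2$. Since $\varepsilon^k=\varepsilon^{k/4}\sqrt\Delta$, sequences without marks contribute $z_0^2/2+o(1)$ to the left side of (6).

A single mark $y\ne\mathsf E$ is not critical, so $\varepsilon^{d(y)}=O(\varepsilon^\delta\sqrt{\Delta/m_y})$. By (7) and (8) its contribution is $z_y^2/2+o(1)$.

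For $\mathsf E$ we have $\varepsilon^{d(\mathsf E)}=\sqrt{n_{\mathsf E}\Delta/m_{\mathsf E}}$. Since $\mathbb E\Lambda=\mathbb E\Lambda^*=1$, its contribution tends to
$$\tfrac12\mathbb E\big(z_{\mathsf E}+\sqrt{n_{\mathsf E}}(a_{\mathsf E}\Lambda-a_{\mathsf E}^*\Lambda^*)\big)^2=\tfrac12\tilde z_{\mathsf E}^2-G_{\mathsf E}.$$

*Step 4: between 2 and $J$ marks.* If $u,v\ge1/2$ and $|u-1|,|v-1|\le t$, then $\varphi(u,v)\le C\min\{t^2,\,t\log(2+t)\}$. Put $\rho=\varepsilon^{d(w)}$. By (7) and (8) we may take
$$t=\tilde O\Big(\rho+\sum_{y\in w}\sqrt{\Delta/m_y}\Big).$$
There are $\tilde O(1)$ placements of the marks. So all sequences with word $w$ contribute $\tilde O(\varepsilon^{\omega(w)}+\Delta\varepsilon^\delta)$ to $\mathcal K_n$. This is negligible unless $w$ is critical.

For critical $w$ we have $\min\{\rho,\rho^2\}\prod_{y\in w}m_y=\Delta\prod_{y\in w}n_y$. Since $|w|\ge2$, it follows that $\sqrt{\Delta/m_y}=O(\varepsilon^\delta\min\{1,\rho\})$ for $y\in w$. Hence the factor $R$ in (8) can be absorbed in the error. We claim that
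$$\varphi(\Xi^*,\Xi)=\min\{\rho,\rho^2\}\Big(\varphi_w(a_w^*\Lambda_n^*,a_w\Lambda_n)+\tilde O(\varepsilon^\delta)\Big).\tag{9}$$

For $d(w)\ge0$ this is Taylor's formula. For $d(w)<0$ use $\varphi(\Xi^*,\Xi)=\rho\,\varphi(\Xi^*/\rho,\Xi/\rho)$ and $\Xi/\rho=a_w\Lambda_n+\tilde O(\varepsilon^\delta)$. If $\Lambda_n\ge\varepsilon^{\delta/2}$, the logarithm of the second argument changes by $\tilde O(\varepsilon^{\delta/2})$. Then (9) follows, because $u\log u$ is Hölder continuous on bounded sets. Otherwise $|\tau|\ge c\log(1/\varepsilon)$. All arguments of $\varphi$ are then bounded by a positive power of $\varepsilon$, and their logarithms are $\tilde O(1)$. So (9) holds in this case too.

Now sum (9) over orderings, gaps and positions, and divide by $n\Delta$. The main terms are $O(e^{-c|\tau|})$, and $\Lambda_n\to\Lambda$ as the marks move away from the ends of the block. By dominated convergence the result tends to $-G_w$. This proves (6). ∎

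### Proof of Lemma 5.1

On the line $f_1=e^{-\beta}$ and $f_2=e^{-2\beta}$. Thus $\Lambda=ZZ'e^{-\beta S_{|\tau|}}$, where $S_j=y_1''+\dots+y_j''$. Up to an additive constant,
$$\begin{aligned}G^1={}&n_{\mathsf E}\Big(a_{\mathsf E}a_{\mathsf E}^*\operatorname{Cov}(\Lambda,\Lambda^*)-\tfrac12a_{\mathsf E}^2\operatorname{Var}\Lambda\Big)\\&+2n_{\mathsf E}\big\langle(1+a_{\mathsf{EC}}^*\Lambda^*)\log(1+a_{\mathsf{EC}}\Lambda)-a_{\mathsf{EC}}\Lambda\big\rangle_1\\&+\sum_{i=1}^4N_i\big\langle a_ia_i^*\Lambda\Lambda^*-\tfrac12a_i^2\Lambda^2\big\rangle_{|w_i|-1}.\end{aligned}\tag{10}$$

*Step 1: the limit $r\to0$.* Keep all other constants fixed. We have $1/2\le Z^*\le2$, and the recursion for $Z^*$ gives
$$\operatorname{Var}Z^*=\frac{\operatorname{Var}f^*_{y_1}}{1-\mathbb E(f^*_{y_1})^2}=O(r).$$
So $\Lambda^*\to1$ boundedly in probability for each $\tau$. Also $\Lambda$ and its $\beta$-derivatives decay geometrically in $|\tau|$. Hence (10) converges locally in $C^2$ to the function $G_0^1$ obtained by putting $\Lambda^*=1$ and $x^*=0$. By the implicit function theorem it suffices to find a nondegenerate local maximum of $G_0^1$ with $\beta\in(0.9,1.1)$.

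*Step 2: scaling.* For a constant $N$ choose
$$n_{\mathsf E}=e^{-6\sigma},\qquad N_1=Ne^{2\sigma},\qquad N_2=N_3=N,$$
$$a_2^*=a_3^*=1,\qquad a_{\mathsf{EC}}^*=\frac{e^{6\sigma}}{8\sigma},\qquad a_{\mathsf E}^*=e^\sigma a_{\mathsf{EC}}^*.$$
At $r=0$, (4) gives $a_1^*=1$ and $a_4^*=e^{-\sigma}$. Introduce new variables by
$$\beta=1+t/\sigma,\quad a_{\mathsf E}=e^{3\sigma+u},\quad a_{\mathsf{EC}}=e^{6\sigma+\eta},\quad a_2=e^{\alpha_2},\quad a_3=e^{\alpha_3}.$$
Then $a_1=e^{-4\sigma-4t+2\alpha_2-\alpha_3}$ and $a_4=e^{-\sigma+\alpha_4}$, where
$$\alpha_4=\eta-u-4t+2\alpha_2-\alpha_3.\tag{11}$$

Let $\sigma\to\infty$. The following limits hold locally in $C^2$.

- The first line of (10) tends to $-Ve^{2u}/2$, where $V=\operatorname{Var}(ZZ')>0$ is evaluated at $\beta=1$.
- The term of $w_1$ is $O(e^{-2\sigma})$.
- The terms of $w_2,w_3,w_4$ tend to $N(c_ie^{\alpha_i}-c_i'e^{2\alpha_i})$, with $c_i,c_i'>0$ independent of $N$.

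The second line of (10) equals
$$\Big(2e^{-6\sigma}+\frac1{4\sigma}\Big)T-\frac{2e^\eta}{q},\qquad T=\sum_{\tau\ge0}\mathbb E\log(1+e^{X_\tau}),$$
where $X_\tau=6\sigma+\eta+\log ZZ'-\beta S_\tau$. We have $\partial_\eta X_\tau=1$, $\partial_tX_\tau=(-S_\tau+O(1))/\sigma$ and $\partial_t^2X_\tau=O(\sigma^{-2})$.

Take $\tau=\lfloor\sigma s\rfloor$ with $s\ne4$. By the law of large numbers,
$$S_\tau/\sigma\to3s/2,\qquad\psi(X_\tau)\to1_{\{s<4\}},\qquad\psi'(X_\tau)\to0.$$
Moreover $S_\tau\le2\tau$ and $\psi'(X_\tau)\le\psi(X_\tau)\le\min\{1,Ce^{6\sigma-\beta\tau}\}$. Dominated convergence gives, locally uniformly,
$$\sigma^{-1}\partial_\eta T\to4,\qquad\sigma^{-1}\partial_tT\to-\int_0^4\tfrac32s\,ds=-12,\qquad\sigma^{-1}\nabla^2T\to0.$$
Up to an additive constant, the second line therefore tends to $\eta-3t-2e^\eta/q$, with $q$ evaluated at $\beta=1$.

*Step 3: the maximum.* Eliminate $t$ by (11). The $C^2$ limit of $G_0^1$, up to constants, is
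$$\Big(\frac\eta4-\frac{2e^\eta}q\Big)+\Big(\frac{3u}4-\frac V2e^{2u}\Big)+\sum_{i=2}^4\Big(l_i\alpha_i+N\big(c_ie^{\alpha_i}-c_i'e^{2\alpha_i}\big)\Big),$$
with $(l_2,l_3,l_4)=(-3/2,\,3/4,\,3/4)$. The five variables are separated. The first two brackets have nondegenerate maxima, and for large $N$ each of the other three has a nondegenerate local maximum. Fix such an $N$, and then a large $\sigma$. The function $G_0^1$ then has a nondegenerate local maximum with $\beta=1+O(1/\sigma)$. ∎

### Proof of Lemma 5.2

*Step 1: the limit $\sigma'\to\infty$ for fixed $r$.* Put $\beta=\beta_r+t/\sigma'$ and $\mathbf a=\mathbf a_r+\mathbf a'/\sigma'$. Completing the square, we get
$$\sigma'^2\big(G^1-G^1(\beta_rv,\mathbf a_r)\big)\to-\tfrac12C_rt^2-B_r(\mathbf a''),$$
where $\mathbf a''$ is $\mathbf a'$ minus a linear function of $t$, and $B_r$ is a positive definite quadratic form. By Lemma 5.1, $C_r\to C_0>0$ as $r\to0$.

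For constants $a,M,M'>0$ put
$$a_5^*=ae^{\sigma'\beta_r},\qquad N_5=\frac M{\sigma'^2a_5^*},\qquad N_6=\frac{M'}{\sigma'^2a_6^*},$$
and write $a_5=e^{\sigma'\beta_r+u}$. By (4), $a_6=e^\alpha$ with $\alpha=u-t$, while $a_6^*=ae^{\sigma'(\beta_r-r)}\to\infty$.

Up to constants, for $i=5,6$,
$$G_{w_i}=N_i\big\langle(1+a_i^*\Lambda^*)\log(1+a_i\Lambda)-a_i\Lambda\big\rangle_1.$$
For $i=5$ subtract also the constant $N_5a_5^*\sigma'\beta_r\langle\Lambda^*\rangle_1$. Since $|\log\Lambda|\le C(1+\tau)$, dominated convergence gives, locally uniformly,
$$\sigma'^2G^2-\text{const}\to M\langle\Lambda^*\rangle_1\big(u-e^{u-u_0}\big)+M'\Gamma_r(\alpha).$$
Here, with $\Lambda$ evaluated at $\beta_r$,
$$\Gamma_r(\alpha)=\big\langle\Lambda^*\log(1+e^\alpha\Lambda)\big\rangle_1,\qquad e^{u_0}=a\,\langle\Lambda^*\rangle_1/\langle\Lambda\rangle_1.$$
The choice of $a$ lets us prescribe $u_0$ freely.

Use $(\alpha,\mathbf a'',u)$ as coordinates. Suppose that
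$$F_r(\alpha)=M'\Gamma_r(\alpha)-\tfrac12C_r(\alpha-u_0)^2$$
has $K$ separate traps. By Lemma 3.1(ii), the limit of $\sigma'^2(G^1+G^2)$ then has $K$ separate traps for large $M$. They persist for large $\sigma'$. They are bounded in $t$, so $|\beta-\beta_r|<r/4$ on their closures when $\sigma'$ is large.

As $r\to0$, $F_r$ converges locally uniformly to $F_0$, defined with $\Lambda^*=1$ and $\beta=\beta_0$. It therefore suffices to choose $M'$ and $u_0$ so that $F_0$ has infinitely many separate traps. The constants are then fixed in the order $r,a,M,\sigma'$.

*Step 2: oscillation of $F_0$.* The walk $(S_j)$ visits the integer $n\ge0$ with probability $\pi_n=\frac23+\frac13(-\frac12)^n$. Hence
$$\Gamma_0''(\alpha)=\sum_{n\ge0}\pi_n\,\mathbb E\psi'(\alpha+\log ZZ'-\beta_0n).$$
As $\alpha\to\infty$, this differs by $O(e^{-c\alpha})$ from the $\beta_0$-periodic function
$$\frac23\sum_{n\in\mathbb Z}\mathbb E\psi'(\alpha+\log ZZ'-\beta_0n).$$
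The mean of the latter is $2/(3\beta_0)$. Its Fourier coefficient at the frequency $s=2\pi/\beta_0$ is
$$\frac2{3\beta_0}\,\frac{\pi s}{\sinh\pi s}\,\big(\mathbb EZ^{is}\big)^2.$$
The variable $\log Z$ ranges over an interval of length $\log(1+e^{-\beta_0})<\beta_0/2$. So $Z^{is}$ lies in an open half of the unit circle, and the coefficient is not zero.

Integrating, we obtain
$$\Gamma_0'(\alpha)=\frac{2\alpha}{3\beta_0}+c_*+P(\alpha)+o(1),$$
where $c_*\in\mathbb R$ and $P$ is continuous, periodic, nonconstant and of mean zero. Choose $M'=3\beta_0C_0/2$ and $u_0=-M'c_*/C_0$. Then $F_0'=M'P+o(1)$, which passes from positive to negative values infinitely often. Every interval with $F_0'>0$ at its left end and $F_0'<0$ at its right end is a trap. ∎

### Proof of Lemma 5.3

The constants in this proof may depend on everything chosen so far, but not on $k$. We use exponential tilting, as in the sharp large deviation estimates of Bahadur and Ranga Rao [3].

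*Step 1: a generating function.* Consider an ordered long word together with the ordinary symbols in its gaps. Let $T\in\mathbb Z^4$ count its symbols $1,2,\mathsf D_3,\mathsf D_5$. Then
$$a_w\Lambda=a_0e^{x\cdot T}ZZ'.$$
Give this configuration the mass $2^{-T_1-T_2}\prod_{y\in w}n_y$, normalized for now by $n_{\mathsf D_2}=1$. Let $\mu_k$ be the induced measure of $T$, and let $M_k(\xi)=\int e^{\xi\cdot T}d\mu_k$. Summing over all sizes $k\geq1$,
$$\sum_kM_k(\xi)X^k=\frac{A}{1-A/\big(1-\frac12e^{\xi_1}-\frac12e^{\xi_2}\big)},\qquad A=X^2+n_{\mathsf D_3}e^{\xi_3}X^3+n_{\mathsf D_5}e^{\xi_4}X^5.$$

Put $\kappa=\beta_r+r/2$ and $\xi_0=\kappa v$. At $\xi=\xi_0$ the denominator has a simple positive root. All other roots have larger modulus, because $\gcd(2,3)=1$. Write this root as $e^{-\gamma(\xi)}$. The residue at this pole gives
$$\log M_k(\xi)=k\gamma(\xi)+O(1)\tag{12}$$
in a fixed complex neighborhood of $\xi_0$, with analytic terms.

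The function $\gamma$ satisfies
$$\tfrac12e^{\xi_1}+\tfrac12e^{\xi_2}+e^{-2\gamma}+n_{\mathsf D_3}e^{\xi_3-3\gamma}+n_{\mathsf D_5}e^{\xi_4-5\gamma}=1.$$
Differentiate twice in a real direction $h\ne0$. This expresses $\gamma''$ as a positive combination of
$$h_1^2,\quad h_2^2,\quad(2\gamma')^2,\quad(h_3-3\gamma')^2,\quad(h_4-5\gamma')^2,$$
which cannot all vanish. So $\nabla^2\gamma$ is positive definite.

*Step 2: local estimates.* For real $\xi$ near $\xi_0$ let $\mathbb P_\xi=e^{\xi\cdot T}\mu_k/M_k(\xi)$. Let $x$ range over a compact set not containing 0. By (12), the variance of $x\cdot T$ lies between $ck$ and $Ck$. Its log moment generating function has third derivative $O(k)$ in a fixed complex disc. By Esseen's smoothing inequality, its standardized distribution function is within $Ck^{-1/2}$ of the normal one, uniformly in $\xi$ and $x$. This is the quasi-powers argument of Hwang [9].

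Consequently every unit interval has probability at most $Ck^{-1/2}$. Intervals of a sufficiently large fixed length, centered within $\sqrt k$ of the mean, have probability at least $ck^{-1/2}$. Let $\chi$ be either of the functions
$$e^{-su}\log(1+e^u),\qquad e^{-\lambda u}\min\{e^u,e^{2u}\},$$
with $s$ in a compact subset of $(0,1)$ and $\lambda$ in a compact subset of $(1,2)$. These functions are positive and decay exponentially at both ends. Therefore
$$\begin{aligned}\mathbb E_\xi\chi(x\cdot T-u)&\le Ck^{-1/2}&&\text{for all }u,\\ \mathbb E_\xi\chi(x\cdot T-u)&\ge ck^{-1/2}&&\text{if }|u-\mathbb E_\xi\,x\cdot T|\le\sqrt k.\end{aligned}\tag{13}$$

*Step 3: bounds on $G^3$.* Let $\bar T=\mathbb E_{\xi_0}T$ and
$$H(\xi)=\log\mathbb E_{\xi_0}e^{(\xi-\xi_0)\cdot(T-\bar T)}.$$
Then $H$ and $\nabla H$ vanish at $\xi_0$. Near $\xi_0$ the eigenvalues of $\nabla^2H$ lie between $ck$ and $Ck$.

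Choose the common factor of the weights so that $\mu_k$ is replaced by the proportional measure
$$\tilde\mu=k^{1/4}e^{-\xi_0\cdot(T-\bar T)}\,\mathbb P_{\xi_0}.$$
Choose $a_0^*=e^{-x^*\cdot\bar T}$ and write $a_0=e^{\alpha-x\cdot\bar T}$. Put
$$\mathcal L=\alpha+x\cdot(T-\bar T),\qquad\mathcal L^*=x^*\cdot(T-\bar T).$$

Up to a term depending only on $u$,
$$-\varphi(1+u,1+u')=u\log(1+u')-\big(u'-\log(1+u')\big).$$
The last bracket is comparable to $\min\{u',u'^2\}$. The factors $Z,Z'$ and their true counterparts are bounded above and away from zero. After dropping an additive constant from $G^3$ we therefore have
$$cI_1-CI_2\le G^3\le CI_1-cI_2,\tag{14}$$
where
$$I_1=\int e^{\mathcal L^*}\log(1+e^{\mathcal L})\,d\tilde\mu,\qquad I_2=\int\min\{e^{\mathcal L},e^{2\mathcal L}\}\,d\tilde\mu.$$

Write $x=\beta v+x^\perp$ with $x^\perp\perp v$, and assume $|\beta-\beta_r|\le r/4$ and $|x^\perp|\le k^{-1/3}$. Let $\lambda=\lambda(x)$ minimize the convex function $\lambda\mapsto H(\lambda x)$. Comparison with the value at $\kappa/\beta$ shows that
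$$\lambda=\kappa/\beta+O(k^{-1/3}),\qquad0\le H(\lambda x)\le Ck^{1/3}.$$
The minimizer is smooth in $x$ and satisfies $\mathbb E_{\lambda x}\mathcal L=\alpha$.

Put $s=(1-r/\kappa)\lambda$. Since $\kappa-3r/4\le\beta\le\kappa-r/4$, the numbers $\lambda$ and $s$ stay in compact subsets of $(1,2)$ and $(0,1)$ for large $k$. The key identity is
$$x^*+sx=\frac r\kappa\,\xi_0+\Big(1-\frac r\kappa\Big)\lambda x.$$
By strong convexity and $|\lambda x-\xi_0|\ge|x^\perp|$, it gives
$$H(x^*+sx)\le(1-r/\kappa)H(\lambda x)-ck|x^\perp|^2.\tag{15}$$

Replace the coordinate $\alpha$ by $t=\exp(H(\lambda x)+\lambda\alpha)$. For $t$ in any fixed compact subset of $(0,\infty)$ and large $k$, we have $|\alpha|\le\sqrt k$. Tilting gives
$$I_1=k^{1/4}e^{H(x^*+sx)+s\alpha}\,\mathbb E_{x^*+sx}\big[e^{-s\mathcal L}\log(1+e^{\mathcal L})\big],$$
$$I_2=k^{1/4}\,t\;\mathbb E_{\lambda x}\big[e^{-\lambda\mathcal L}\min\{e^{\mathcal L},e^{2\mathcal L}\}\big].$$
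By (13)–(15),
$$k^{1/4}G^3\le Ct^{1-r/\kappa}e^{-ck|x^\perp|^2}-ct.\tag{16}$$
If $x^\perp=0$, then $\lambda x=x^*+sx=\xi_0$, and (13) and (14) also give
$$k^{1/4}G^3\ge ct^{1-r/\kappa}-Ct.\tag{17}$$
The constants in (16) and (17) do not depend on the compact set of values of $t$.

*Step 4: the traps.* Choose $t_0$ so small that the right side of (17) is a positive number $2c_0$. Choose $0<t_-<t_0<t_+$ so that $Ct^{1-r/\kappa}-ct\le c_0$ at $t=t_\pm$, with the constants of (16).

Let $U$ be a trap from Lemma 5.2, with maximum $\bar G$ and margin $\delta$. Put
$$U'=\big\{(\beta,\mathbf a,\log a_5)\in U,\ |x^\perp|<k^{-1/3},\ t_-<t<t_+\big\}.$$
The smooth function $G^1+G^2$ does not depend on $k$. On $\bar U'$ it therefore differs by $O(k^{-1/3})$ from its value at $x^\perp=0$. For large $k$, the sum $G^1+G^2+G^3$ satisfies the following bounds.

- At a maximizer in $U$, with $x^\perp=0$ and $t=t_0$, it is at least $\bar G+2c_0k^{-1/4}$.
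- Where $|x^\perp|=k^{-1/3}$ or $t=t_\pm$, it is at most $\bar G+c_0k^{-1/4}+O(k^{-1/3})$.
- Over $\partial U$ it is at most $\bar G-\delta+O(k^{-1/4})$.

So $U'$ is a trap for all large odd $k$, and the $K$ traps remain separate. On their closures $\log f_1=-\beta+O(k^{-1/3})<-r=\log f_1^*$. ∎

### Proof of Lemma 5.4

Increase $\zeta$ by $2t$ and keep the other coordinates fixed. This multiplies $f_y$ by $e^{t\nu(y)}$ for each mark, and $p$ by $e^{-tk}$. So it multiplies $a_w$ by $e^{t(\nu(w)-k)}$. The same holds for the true parameter. Since $\varphi$ is homogeneous of degree one,
$$G^4=-\sum_{w\text{ strong}}e^{(\nu(w)-k)\zeta^*/2}\,F_w(\,\cdot\,,\zeta-\zeta^*),$$
where the dot stands for the other coordinates. The functions $F_w$ are continuous, nonnegative and independent of $\zeta^*$. By the form of $\varphi$ they tend to infinity as $|\zeta-\zeta^*|\to\infty$, uniformly on compact sets of the other coordinates.

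Strong words have $\nu(w)>k$. Choose $\zeta^*$ so negative that, at $\zeta=\zeta^*$, $|G^4|$ is below half the margin on the closure of each trap of Lemma 5.3. Then choose an interval $I\ni\zeta^*$ so long that $-G^4$ exceeds every margin at its endpoints. Since $G^4\le0$ and the other terms of $G$ do not depend on $\zeta$ or $\zeta^*$, each $U\times I$ is a trap. ∎

## VIII. CONCLUSION

For two-state HMMs with ten read-out symbols and all parameters unknown, strict positivity and identifiability do not imply the global Lyapunov condition (A6). They do not even bound the number of false local maxima that can capture the recursive estimator. In this generality, the restriction to a small domain in [8] is necessary.

The construction gives no numerical constants, and we have not shown that the false maximizers are isolated. It does not decide the question for smaller alphabets, such as binary read-outs, or for Gaussian read-outs.
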